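# Testing a Causal Edge with One Proxy beyond the Integral Equation: Finite-Sample Level and an Exact Criterion for Root-$n$ Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether an association is causal is hard when a confounder or mediator is hidden. Existing nonparametric tests with a single proxy check whether an integral equation has a solution. Their level is asymptotic, and they have no power guarantee against an edge that leaves the equation solvable. In this paper, we use the proxy to build a signed copy of one variable, and test whether the variable and its copy are exchangeable. Given a nondifferential proxy and a bound on the bridge, the test has level $\alpha$ at every sample size, without completeness. It is consistent when the integral equation fails, and it also detects edges for which the equation holds. For weak edges in regular models we obtain an exact criterion: the test detects an edge of size $n^{-1/2}$ unless the effect is affine in the score of the latent variable, in which case no valid test detects an edge of size $o(n^{-1/4})$. For fixed edges in analytic additive noise models with a monotone latent effect, the test is consistent unless an explicit differential equation holds.

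## 1. Introduction

Many scientific questions come down to whether the dependence between $X$ and $Y$ is causal. If all common causes and mediators are recorded, a conditional independence test answers the question. Often one of them, $U$, is hidden, and only a proxy $W$ is recorded. The hypothesis of no edge is then $\mathbb H_0: X\perp Y\mid U$.

Liu, Sun, Qiao and Wang (2024) proposed a nonparametric test of $\mathbb H_0$ for continuous variables. Their main theorems state that its level tends to $\alpha$, and that its power tends to one when
$$p(y|x)=\int h(y,w)\,p(w|x)\,dw \tag{1}$$
has no solution. Wu et al. (2025a,b) replaced discretization by kernel methods, and obtained power against $n^{-1/2}$ departures from solvability. These guarantees concern Eq. (1) rather than the edge, and an edge of any strength can leave Eq. (1) solvable (Exam. 4.11). Wu et al. (2025b) observed this failure in linear Gaussian models and turned to a second proxy.

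We show that one proxy reveals considerably more. Eq. (1) uses only the laws of $(X,Y)$ and $(X,W)$. Under $\mathbb H_0$, the function that solves it must also make the three-way law symmetric. This constraint is still linear in the unknown function, and we determine which edges violate it.

Our contributions are the following.

1. We give a test with uniform finite-sample level that retains consistency when the integral equation fails (Thms. 4.4 and 4.5).
2. We characterize the weak edges that it detects at rate $n^{-1/2}$, for a latent variable of any dimension. We prove that no valid test detects the others at that rate (Thm. 4.10).
3. We prove consistency against fixed additive noise alternatives, for an arbitrary unknown proxy mechanism, with no assumption on Eq. (1) (Thm. 4.13).

## 2. Related works

**Tests with proxies.** Miao et al. (2018) tested $\mathbb H_0$ for categorical variables. Liu et al. (2024) and Wu et al. (2025a,b) treat the continuous case and are the closest works to ours. The level in Wu et al. (2025b) is pointwise and asymptotic, and assumes a bridge in a reproducing kernel Hilbert space (RKHS). Ying et al. (2025) need four observed variables. Kuroki and Pearl (2014) and Vollmer et al. (2026) identify effects from one proxy with a known mechanism, and Kivva et al. (2023) do so in linear non-Gaussian models. **In this paper**, the mechanism is unknown and the null hypothesis has no functional form.

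**Ideas we build on.** Linear maps that symmetrize the views of a finite mixture were used for estimation by Anandkumar et al. (2014). Our statistic is a maximum mean discrepancy, and its concentration bound is standard (Gretton et al., 2012). Describing exceptional additive noise models by a differential equation follows Hoyer et al. (2008), who studied orientation without latent variables. Chesher (1991) showed that small measurement error distorts a regression by a term proportional to a score, which suggests the construction in our lower bound.

## 3. Preliminary

**Problem setup.** We observe $n$ independent copies of $(X,Y,W)\sim P$, with empirical law $P_n$. The variables $X,Y$ are Euclidean, and $U,W$ take values in standard Borel spaces. The following is assumed throughout.

**Assumption 3.1** (Nondifferential proxy). $W\perp (X,Y)\mid U$.

This holds whenever $W$ is generated from $U$ and independent noise, as in the examples of Liu et al. (2024). Their theorems require only $X\perp W\mid U$. Under that weaker condition one cannot go beyond Eq. (1): every law that solves it is a null law with a bridge, by taking $U:=X$.

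**Notations.** Let $\mathcal H_X,\mathcal H_Y$ be the RKHSs of the Laplace kernel $e^{-|z-z'|}$. They are Sobolev spaces and contain $C_c^\infty$. Let $\mathcal H_W$ be any separable RKHS whose kernel is measurable and bounded by one. The feature maps are $\phi_X,\phi_Y,\phi_W$.

Fix a Radon measure $\nu$ that dominates the law of $X$ and satisfies $\|a\|_{L^2(\nu)}\le\|a\|_{\mathcal H_X}$. This inequality holds for every probability measure, and for half of Lebesgue measure on $\mathbb R$. In the examples, $\nu$ is the latter and $\mathcal H_W$ has the Laplace kernel.

We call $\mathcal L_{U|X}$ *complete* if $\mathbb E[g(U)|X]=0$ implies $g(U)=0$ for bounded $g$. Equations between densities hold almost everywhere. Noise variables are independent of each other and of the root variable.

**The guarantees of Liu et al. (2024).** Their Thm. 4.15 states asymptotic level under completeness, total variation (TV) smoothness and tightness. Their Thm. 4.18 states consistency when, in addition, Eq. (1) has no solution. Those assumptions cannot support both conclusions for any test.

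**Proposition 3.2.** *There is a Gaussian law of $(X,Y,W)$ for which Eq. (1) has no solution, and which arises both from a null model and from an alternative model. Both models satisfy Asm. 3.1 and the three assumptions above.*

The null hypothesis therefore needs a further condition. Like Wu et al. (2025b), we use a bridge.

## 4. Methodology

Sect. 4.1 introduces the bridge, and Sect. 4.2 the test. Sects. 4.3 and 4.4 study weak and fixed edges. We describe the test that copies $X$. The *mirror test* exchanges the roles of $X$ and $Y$, and so uses the bridge in Eq. (1). If both bridges exist, one can run both tests at level $\alpha/2$.

### 4.1. Copying a variable from the proxy

**Definition 4.1** (Bridge). Let $B\ge1$ and $\epsilon\ge0$. A $(B,\epsilon)$-bridge is a linear operator $H:L^2(\nu)\to\mathcal H_W$ with $\|H\|\le B$ and
$$\mathbb E\sup_{\|a\|_{\mathcal H_X}\le1}\big|\mathbb E[a(X)-Ha(W)\mid U]\big|\le\epsilon .$$
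It is *exact* if $\epsilon=0$. We write $\mathcal N(B,\epsilon)$ for the observed laws of all models that satisfy $\mathbb H_0$ and have such a bridge.

To read this definition, put $h(\cdot,w):=H^*\phi_W(w)$. An exact bridge then says that $p(x|u)=\int h(x,w)p(w|u)dw$. Thus $h$ is a signed kernel that draws a second copy of $X$ from $W$.

**Example 4.2.** Let all variables be real, with $W=U+N_W$.

(a) Let $X=U+N_X$. An exact bridge exists if $|\mathbb Ee^{itN_X}|\le C(1+|t|)^{-1}|\mathbb Ee^{itN_W}|$.

(b) Let $N_W$ be Gaussian, let $\mathbb E|U|<\infty$, and let $u\mapsto\mathcal L_{X|U=u}$ be TV-Lipschitz on $\mathbb R$. Then an $(n^{1/4},1/\log\log n)$-bridge exists for all large $n$.

**Proposition 4.3.** *Suppose $\mathcal L_{U|W}$ is complete and $\mathcal H_W$ is dense in $L^1(P_W)$. Then for each $\epsilon>0$ there is a $(B,\epsilon)$-bridge with $B<\infty$.*

### 4.2. Hypothesis test

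Let $\mathcal A:=\mathbb R\oplus\mathcal H_X$ be the space $\mathcal H_X$ with the constants added. Extend $H$ to it by $\bar H(t+a):=t+Ha$. On the RKHS $\mathcal F:=\mathcal A\otimes\mathcal A\otimes\mathcal H_Y$ of functions of $(x,x',y)$, define the functional
$$M_{P,H}(a\otimes a'\otimes\psi):=\mathbb E_P\big[a(X)\,\bar Ha'(W)\,\psi(Y)\big].$$
This is the signed joint law of $X$, its copy, and $Y$. Under $\mathbb H_0$, an exact bridge makes it a probability law that is symmetric in $(x,x')$.

Let $\mathcal E$ be the set of all such symmetric probability laws, acting on $\mathcal F$ by integration. Put
$$\Delta_B(P):=\inf_{\|H\|\le B,\ M\in\mathcal E}\|M_{P,H}-M\|_{\mathcal F^*},\qquad \Delta_\infty:=\inf_B\Delta_B .$$
The minimization is convex. **The test rejects when**
$$\Delta_B(P_n)>\sqrt2\,\epsilon+B\tau_n(\alpha),\qquad \tau_n(\alpha):=\frac{2+2\sqrt{2\log(1/\alpha)}}{\sqrt n}.$$
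If no bound on the bridge is known, we take $B=n^{1/4}$ and $\epsilon=1/\log\log n$. We call this the *constant-free test*.

**Theorem 4.4** (Level). *For every $n$ and every $P\in\mathcal N(B,\epsilon)$, the test rejects with probability at most $\alpha$. In particular, the constant-free test has level $\alpha$ for all large $n$ under each null model that has an exact bridge or is covered by Exam. 4.2(b).*

**Theorem 4.5** (Power).

*(a) If $\Delta_B(P)>\sqrt2\epsilon+B\tau_n(\alpha)+B\tau_n(\gamma)$, the power is at least $1-\gamma$. Hence the test with $\epsilon=0$ is consistent when $\Delta_B(P)>0$, and the constant-free test is consistent when $\Delta_\infty(P)>0$.*

*(b) If $p(x|y)=\int h(x,w)p(w|y)dw$ has no solution, then $\Delta_B(P)>0$ for all $B<\infty$. Likewise, the mirror test with $\epsilon=0$ is consistent whenever Eq. (1) has no solution.*

Part (b) covers the alternatives of Liu et al. (2024). We now go beyond them.

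### 4.3. Power against weak edges

Let $U$ take values in an open set $\mathcal U\subset\mathbb R^d$, and fix the law of $(U,X,W)$. Let $q(\cdot|s)$, $s\in\mathbb R^d$, be a Markov kernel. Let $P_\theta$ be the observed law when
$$Y\mid X,U\ \sim\ q\big(\cdot\mid U+\theta v(X,U)\big),\qquad \mathbb E|v(X,U)|^2<\infty .$$
Here $\theta\in\mathbb R$ is the size of the edge, and $v$, with values in $\mathbb R^d$, is its shape. This includes the additive noise model (ANM) $Y=g(U)+\theta v(X,U)+N_Y$ with $g$ a diffeomorphism, after renaming $g(U)$ as $U$.

**Definition 4.6** (Stable kernel). The kernel $q$ is *stable* if there is a continuous linear map $D:C_c^\infty(\mathbb R^d)\to\mathcal H_Y$ with $\int Dg(y)\,q(dy|s)=g(s)$ for all $g$ and $s$. Stability of the proxy kernel is defined in the same way with $\mathcal H_W$.

Additive noise is stable if its characteristic function is bounded below in modulus by $c(1+|t|)^{-r}$. The map $D$ then divides the Fourier transform by that function. Laplace, exponential and gamma noises qualify.

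**Assumption 4.7.** The kernel $q$ is stable. Given $U=u$, the variable $X$ has a $\nu$-density $\pi(x|u)$ with integrable score $\ell(x,u):=\nabla_u\log\pi(x|u)$. For $a\in C_c^\infty$, the function $\pi_a(u):=\mathbb E[a(X)|U=u]$ is smooth, with gradient $\mathbb E[a\ell|U=u]$. For each $u$, the functions $1,\ell_1,\dots,\ell_d$ are linearly independent in $L^1(\pi(\cdot|u))$.

**Definition 4.8.** The shape $v$ is *score-affine* if, for almost every $u$, there are a vector $v_0(u)$ and a symmetric matrix $\Sigma(u)$ such that
$$v(X,u)=v_0(u)+\Sigma(u)\,\ell(X,u)\quad\text{almost surely given }U=u.$$

The converse needs more regularity. Call a positive conditional density $f(z|u)$ *regular of order $j$* if it is $C^j$ in $u$ and its $u$-derivatives up to order $j$ are bounded in modulus by $Cf(z|u)$, uniformly in $z$ and locally uniformly in $u$.

**Assumption 4.9** (For the converse only).

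- $U$ has a smooth positive density $\rho$, and $\pi$ is regular of every order.
- $q$ and the proxy kernel $k(w|u)$ have densities that are regular of order two, and $k$ is stable.
- The model at $\theta=0$ has an exact bridge of norm less than $B$.
- $v$ is smooth in $u$, is bounded together with each $u$-derivative, and vanishes for $u$ outside a compact subset of $\mathcal U$.

For instance, the conditions on the kernels hold, for large enough $B$, when $X-U$ is logistic and the noises of $Y$ and $W$ are each a sum of two standard Laplace variables.

**Theorem 4.10** (Exact criterion). *Suppose Asm. 4.7 holds.*

*(a) If $v$ is not score-affine, there is $c_0>0$, depending neither on $B$ nor on the proxy, such that*
$$\liminf_{\theta\to0}\Delta_B(P_\theta)/|\theta|\ge c_0\qquad\text{for all }B<\infty .$$
*Hence for each $\gamma>0$ there is $C$ such that the test with $\epsilon=0$ eventually has power at least $1-\gamma$ along every $\theta_n\to0$ with $|\theta_n|\ge CB/\sqrt n$. The same holds for the mirror test if $\mathcal L_{U|X}$ is complete.*

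*(b) Suppose Asm. 4.9 also holds. There is $C$ such that, for small $\theta$ and all $n$, every test of level $\alpha$ on $\mathcal N(B,0)$ has power at most $\alpha+C\sqrt n\,|\theta|$ at $P_\theta$. If $v$ is score-affine, its power is at most $\alpha+C\sqrt n\,\theta^2$.*

Under these assumptions, our test therefore detects at the optimal rate $n^{-1/2}$ every shape that any valid test detects at that rate. The exponent does not depend on $d$. The exception has a simple meaning: to first order, a score-affine edge looks like a small change in how accurately $W$ measures $U$.

The next example shows a strict gain over Eq. (1) that uses the same bridge.

**Example 4.11** (A mediator). Let $X\sim N(0,1)$ and
$$U=X+N_U,\qquad W=U+N_W,\qquad Y=\theta X+U+N_Y .$$
Here $N_U,N_W$ are standard Laplace, and $N_Y$ is a sum of two such variables. Eq. (1) has a bounded solution for **every** $\theta$. Yet the mirror test with $B=1$ and $\epsilon=0$ has level $\alpha$ at $\theta=0$, and detects $\theta$ of order $n^{-1/2}$.

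### 4.4. Power against fixed edges

**Assumption 4.12.** The pair $(X,U)$ has a smooth positive density $p$ on a product $\mathcal X\times\mathcal U$ of open intervals, and $\nu$ is half of Lebesgue measure. The law of $Y$ given $(X,U)$ is $q(\cdot|S)$, where $S=m(X,U)$ and $m$ is smooth with $m_u>0$. The kernel $q$ is injective: for $g\in L^1$, $\int q(\cdot|s)g(s)ds=0$ implies $g=0$.

This covers $Y=m(X,U)+N_Y$ whenever the characteristic function of $N_Y$ is nonzero on a dense set. Gaussian, uniform, exponential and gamma noises all qualify. The variable $U$ may be a confounder or a mediator.

With subscripts denoting partial derivatives, define
$$\omega:=-m_x/m_u,\qquad r:=(\partial_x+\omega\partial_u)\log(p/m_u),$$
$$K:=\omega\omega_{xu}-\omega_x\omega_u,\qquad \Lambda:=\omega r_{xu}-\omega_xr_u,$$
$$\Xi:=K(\Lambda_x-\omega\Lambda_u+Kr_u)-\Lambda(K_x-\omega K_u+K\omega_u).$$
Let $G:=\{\Xi\ne0\}\cup(\{\Lambda\ne0\}\cap\operatorname{int}\{K=0\})$. Let $G^*$ be the union of the integral curves of $\partial_x-\omega\partial_u$ that meet $G$.

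**Theorem 4.13.** *Suppose Asm. 4.12 holds, with any proxy mechanism.*

*(a) If $G^*$ has full measure, then $\Delta_B(P)>0$ for all $B<\infty$. So the test with $\epsilon=0$ is consistent.*

*(b) If $G^*=\mathcal X\times\mathcal U$, $q$ is stable, and each $m(x,\cdot)$ maps onto $\mathbb R$, then $\Delta_\infty(P)>0$. So the constant-free test is consistent.*

For analytic $p$ and $m$, part (a) applies unless one differential equation holds identically. This equation is $\Lambda=0$ if $K\equiv0$, and $\Xi=0$ otherwise. It is affine in $\log p$, and its principal part is, respectively,
$$\omega(\partial_x^2\partial_u+\omega\,\partial_x\partial_u^2)\qquad\text{or}\qquad K\omega(\partial_x^3\partial_u-\omega^2\partial_x\partial_u^3).$$
It is therefore a nontrivial restriction whenever $m$ depends on $x$.

**Example 4.14** (ANM). Let $X=g_X(U)+N_X$ and $Y=f(X)+g(U)+N_Y$. Let $f,g,g_X$ be nonconstant and analytic on $\mathbb R$, with $g'>0$. Let $U$ have a smooth positive density, and let $N_Y$ be as above.

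(a) If $N_X$ is Gaussian, Thm. 4.13(a) applies unless $f$ is affine and $g_X$ is an affine function of $g$.

(b) Let $X=cU+N_X$ and $Y=\theta X+U+N_Y$, where $N_X$ has a positive analytic non-Gaussian density. Then Thm. 4.13(a) applies whenever $c\theta(1+c\theta)\neq0$. If $c=1$, $N_X$ is logistic and $N_Y$ is Laplace, then Thm. 4.13(b) applies for all $\theta\notin\{0,\pm1\}$.

*Remark 4.15.* Some exception is unavoidable. Appx. A.1 gives a linear Gaussian alternative whose observed law is that of a null model with an exact bridge.

## 5. Conclusions and Discussions

A bridge turns the proxy into an exchangeable copy of an observed variable. Testing this symmetry gives finite-sample level, detects edges that the integral equation misses, and attains root-$n$ power for exactly those shapes for which that is possible.

**Limitations and future work.** The threshold is conservative, and we have not studied the test numerically. The root-$n$ theorem requires a stable outcome kernel. This excludes Gaussian noise and, in an ANM, requires $Y$ to have the dimension of $U$. Thm. 4.13 treats scalar $X$ and $U$ and requires the copied variable to be the cause. We leave these extensions open.

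# Appendix

Let $\iota:\mathcal H_X\to L^2(\nu)$ be the inclusion, and put $\phi_H:=\iota^*H^*\phi_W$. The bridge error in Def. 4.1 is then $\mathbb E\|\mathbb E[\phi_X(X)-\phi_H(W)|U]\|$.

We call $c\in\mathcal F$ *antisymmetric* if it changes sign when $x$ and $x'$ are exchanged. Every $M\in\mathcal E$ annihilates such a $c$, so
$$\|c\|\,\Delta_B(P)\ \ge\ \inf_{\|H\|\le B}|M_{P,H}(c)| .\tag{2}$$

## A. Bridges

### A.1. Proof of Prop. 3.2: The null needs a further condition

Let $X,Y,W$ equal $U$ plus noise, with all variables centered Gaussian and $0<\operatorname{Var}N_Y<\operatorname{Var}N_W<\operatorname{Var}N_X$. This is a null model. It has an exact bridge for $X$ by Exam. 4.2(a).

Split $N_W=N'+N''$ into independent nondegenerate Gaussians, and put $U':=U+N'$. Then $W\perp(X,Y)\mid U'$, while $\operatorname{Cov}(X,Y|U')=\operatorname{Var}(U|U')>0$. So $U'$ gives a linear Gaussian alternative with the same observed law. In both models, the conditional laws in the three assumptions are Gaussian location families with nonconstant linear means. They are therefore complete, TV-Lipschitz and locally uniformly tight.

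With $t:=\mathbb E[U|X=x]$, we have $Y|x\sim N(t,\sigma_Y^2)$ and $W|x\sim N(t,\sigma_W^2)$, where $\sigma_Y<\sigma_W$. Suppose Eq. (1) holds at some $y$, with an absolutely convergent integral. Both sides then extend to entire functions of $t$. At $t=i\tau$, the right side is $O(e^{\tau^2/2\sigma_W^2})$, while the modulus of the left side is a positive multiple of $e^{\tau^2/2\sigma_Y^2}$. This is a contradiction. ∎

### A.2. Details of Exam. 4.2

(a) The Laplace RKHS on $\mathbb R$ has squared norm $\frac12\int(a^2+a'^2)$. So the Fourier multiplier $\mathbb Ee^{itN_X}/\mathbb Ee^{itN_W}$, with $0/0:=0$, is bounded from $L^2(\nu)$ to $\mathcal H_W$. It is an exact bridge.

(b) Take an even Schwartz function $g$ with $\int g=1$ and Fourier transform supported in $[-1,1]$. Put $g_b:=g(\cdot/b)/b$ for $b<1$. Fourier division gives a function $e_b$ with $\mathbb Ee_b(z+N_W)=g_b(z)$ and $\|e_b\|_{\mathcal H_W}\le e^{C/b^2}$. Define
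$$F_a(u):=\mathbb E[(a*g_b)(X)|U=u],\qquad Ha:=\int_{-R}^RF_a(u)\,e_b(\cdot-u)\,du .$$
Since $|F_a|\le Cb^{-1/2}\|a\|_{L^2}$, we have $\|H\|\le Re^{C'/b^2}$.

Let $\|a\|_{\mathcal H_X}\le1$. Then $|a|\le1$ and $|a(x)-a(x')|^2\le2|x-x'|$, so $\|a*g_b-a\|_\infty\le C\sqrt b$. Moreover, $F_a$ is bounded and Lipschitz, uniformly in $a$ and $b$. Hence
$$\mathbb E[Ha(W)|U=u]=\big((F_a1_{[-R,R]})*g_b\big)(u)$$
is uniformly bounded, and is within $Cb$ of $F_a(u)$ when $|u|\le R-1$. The bridge error is thus at most $C\{\sqrt b+\Pr(|U|>R-1)\}$. Taking $b=(\log n)^{-1/3}$ and $R=\log n$ gives norm $n^{o(1)}$ and error $O((\log n)^{-1/6})$. ∎

### A.3. Proof of Prop. 4.3: Bridges under completeness

Since $P_X\ll\nu$, the vector $\phi_X(X)$ is almost surely orthogonal to $\ker\iota$. It therefore lies in the closure of the range of $\iota^*$. So $\mathbb E[\phi_X(X)|U]$ can be approximated in $L^1$ by a finite sum $\sum_jg_j(U)\iota^*e_j$.

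By completeness and the Hahn–Banach theorem, each $g_j$ can be approximated in $L^1$ by $\mathbb E[b_j(W)|U]$ with $b_j\in\mathcal H_W$. Take $Ha:=\sum_j\langle a,e_j\rangle b_j$. ∎

## B. Hypothesis test

### B.1. Proof of Thms. 4.4 and 4.5(a): Level and power

**Part I.** Let $\mu_P:=\mathbb E_P[(1,\phi_X)\otimes(1,\phi_W)\otimes\phi_Y]$. The integrand has norm at most $2$. Regard $\bar H$ as a map from $\mathcal A$ to $\mathbb R\oplus\mathcal H_W$, which has norm at most $B$. Then $M_{P,H}(c)=\langle\mu_P,(I\otimes\bar H\otimes I)c\rangle$, and so
$$|\Delta_B(P_n)-\Delta_B(P)|\le B\|\mu_{P_n}-\mu_P\| .$$
The last norm has mean at most $2/\sqrt n$, and replacing one observation changes it by at most $4/n$. By McDiarmid's inequality, it exceeds $\tau_n(\gamma)$ with probability at most $\gamma$. This proves Thm. 4.5(a).

**Part II.** Let $P\in\mathcal N(B,\epsilon)$, with bridge $H$. Then $X,Y,W$ are mutually independent given $U$. Draw $X'$ independently from $\mathcal L_{X|U}$, and let $M\in\mathcal E$ be the law of $(X,X',Y)$. The functional $M_{P,H}-M$ is represented by
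$$\mathbb E\Big[\mathbb E[(1,\phi_X)|U]\otimes\big(0,\mathbb E[\phi_H(W)-\phi_X(X)|U]\big)\otimes\mathbb E[\phi_Y|U]\Big].$$
Hence $\Delta_B(P)\le\sqrt2\epsilon$, and Part I gives Thm. 4.4. ∎

### B.2. Proof of Thm. 4.5(b): The integral equation

Suppose $\Delta_B(P)=0$ with $B<\infty$. A minimizing sequence $H_j$ has a subsequence that converges in the weak operator topology to some $H$. Along it, $H_ja(w)\to Ha(w)$ boundedly for each $a$. Testing against antisymmetric functions and using dominated convergence gives
$$\mathbb E\big[\{a(X)\bar Ha'(W)-a'(X)\bar Ha(W)\}\psi(Y)\big]=0,\qquad a,a'\in\mathcal A,\ \psi\in\mathcal H_Y.\tag{3}$$
With $a'=1$, this says that $\mathbb E[a(X)|Y]=\mathbb E[Ha(W)|Y]$. Letting $a$ range over a countable dense subset of $C_c^\infty$, we see that $h(\cdot,w):=H^*\phi_W(w)$ solves the equation. ∎

## C. Weak edges

### C.1. Proof of Thm. 4.10(a): Root-$n$ power

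For a triple $a=(a_1,a_2,a_3)$ of functions in $C_c^\infty$, define the $\mathbb R^3$-valued functions $\pi_a$ and $\lambda_j(u):=\mathbb E[a(X)v_j(X,U)|U=u]$. Put
$$J_a:=\sum_{j=1}^d\det(\lambda_j,\pi_a,\partial_j\pi_a).$$
Part I finds an $a$ with $J_a\neq0$. Part II turns it into a function to use in Eq. (2). Part III treats the mirror test.

**Part I.** Fix a countable set $\mathcal D\subset C_c^\infty$ that separates finite signed measures. Suppose that $J_a(U)=0$ almost surely for all $a\in\mathcal D^3$. Fix a $u$ at which all these equalities hold and $v(\cdot,u)$ is integrable.

Let $E$ be the span of $1$, the $\ell_j$ and the $v_j$ in $L^1(\pi(\cdot|u))$. The functionals $e\mapsto\mathbb E[ae|U=u]$ with $a\in\mathcal D$ separate points of $E$, so they span $E^*$. Since $\partial_j\pi_a=\mathbb E[a\ell_j|U=u]$, the equalities say that
$$\sum_jv_j\wedge1\wedge\ell_j=0\quad\text{in }\textstyle\bigwedge^3E .$$

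We conclude as in Cartan's lemma. Complete $1,\ell_1,\dots,\ell_d$ to a basis of $E$ by vectors $e_i$, and write
$$v_j=v_{0j}+\sum_i\Sigma_{ji}\ell_i+\sum_i\Gamma_{ji}e_i .$$
The coefficient of $e_i\wedge1\wedge\ell_j$ is $\Gamma_{ji}$. For $i<j$, the coefficient of $\ell_i\wedge1\wedge\ell_j$ is $\Sigma_{ji}-\Sigma_{ij}$. So $\Gamma=0$ and $\Sigma$ is symmetric. Thus $v$ is score-affine, contrary to the hypothesis.

We can therefore fix $a$ with $\Pr(J_a(U)\ne0)>0$.

**Part II.** Choose $\chi\in C_c^\infty(\mathcal U)$ with $\kappa:=\mathbb E[\chi(U)J_a(U)]\neq0$. Put $\Psi:=\chi\pi_a$ and $\psi:=D\Psi$, and consider the antisymmetric function
$$c(x,x',y):=\det\big(a(x),a(x'),\psi(y)\big).$$
For $\|H\|\le B$, let $\eta(u):=\mathbb E[Ha(W)|U=u]$, so that $|\eta|\le CB$. All error terms below are uniform in $H$. By Asm. 3.1 and the definition of $D$,
$$M_{P_\theta,H}(c)=\mathbb E\det\big(a(X),\eta(U),\Psi(U+\theta v)\big).$$
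Expand $\Psi$ to second order. The constant term is $\mathbb E\det(\pi_a,\eta,\chi\pi_a)=0$, whatever $\eta$ is. Hence
$$M_{P_\theta,H}(c)=\theta\,\mathbb E\langle\eta,b\rangle+O(B\theta^2),\qquad b:=\sum_j\partial_j\Psi\times\lambda_j\in L^1(P_U).\tag{4}$$
Also $\mathbb E\langle\pi_a,b\rangle=\kappa$, because the terms containing $\partial_j\chi$ have two parallel columns.

It remains to cancel the unknown $\eta$. Given $\delta>0$, take a triple $b_\delta$ in $C_c^\infty$ with $\mathbb E|b-b_\delta|\le\delta$. Put $c'(x,x',y):=\langle a(x)-a(x'),Db_\delta(y)\rangle$, which is antisymmetric. Then
$$M_{P_\theta,H}(c')=\mathbb E\langle a(X)-\eta(U),b_\delta(U+\theta v)\rangle=\mathbb E\langle\pi_a-\eta,b\rangle+O(B\delta)+O_\delta(B|\theta|).$$
Combining this with Eq. (4) gives
$$M_{P_\theta,H}(c+\theta c')=\theta\kappa+O(B\delta|\theta|)+O_\delta(B\theta^2).$$
Apply Eq. (2), let $\theta\to0$, and then let $\delta\to0$. This gives the bound with $c_0=|\kappa|/(1+\|c\|)$. The power statement follows from Thm. 4.5(a).

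**Part III.** For the mirror test, choose $\chi$ so that $\kappa:=\mathbb E[\chi^2J_a]\ne0$. This is possible because every test function is a difference of two squares of test functions.

Take $c(y,y',x):=\det(a(x),\psi(y'),\psi(y))$ and $\eta:=\mathbb E[H\psi(W)|U]$. Eq. (4) is unchanged, and now $\mathbb E\langle\Psi,b\rangle=\kappa$.

By completeness and the Hahn–Banach theorem, there is a triple $a_\delta$ in $C_c^\infty$ with $\mathbb E|\pi_{a_\delta}-b|\le\delta$. For $c':=\langle\psi(y)-\psi(y'),a_\delta(x)\rangle$, we obtain
$$M_{P_\theta,H}(c')=\mathbb E\langle\Psi-\eta,b\rangle+O(B\delta)+O_\delta(|\theta|).$$
The argument ends as in Part II. ∎

### C.2. Proof of Thm. 4.10(b): Lower bounds

Regularity gives $f(z|u')\le Cf(z|u)$ for nearby $u,u'$ in a compact set. This justifies the differentiations under the integral sign below. By Taylor's formula, it also shows that the density of $P_\theta$ satisfies
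$$p_\theta=p_0+\theta\int\rho\,\pi\,(v\cdot\nabla q)\,k\,du+O(\theta^2)\,p_0,\tag{5}$$
uniformly in $(x,y,w)$. Thus $\chi^2(P_\theta\|P_0)=O(\theta^2)$. We have $P_0\in\mathcal N(B,0)$, and Pinsker's inequality gives $\mathrm{TV}(P^n,Q^n)^2\le n\chi^2(P\|Q)/2$. The first bound follows.

Now let $v$ be score-affine. Part I constructs a null law that agrees with $P_\theta$ to first order. Part II shows that it has an exact bridge.

**Part I.** We may take $v_0=\mathbb E[v|U]$ and $\Sigma=\operatorname{Cov}(v,\ell|U)\operatorname{Var}(\ell|U)^{-1}$. These are smooth and compactly supported, and $\Sigma$ is symmetric everywhere by continuity. Define
$$Lf:=\frac1{2\rho}\operatorname{div}(\rho\Sigma\nabla f),\qquad [f,g]:=\nabla f^\top\Sigma\nabla g=[g,f].$$
Integration by parts gives $\int\rho(Lf)gh=-\frac12\int\rho([f,g]h+[f,h]g)$. Applying this three times,
$$\int\rho\{-(L\pi)qk-\pi(Lq)k+\pi q(Lk)\}\,du=\int\rho\,[\pi,q]\,k\,du.\tag{6}$$

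Let $Q_\theta$ be the observed law when $U\sim\rho$ and $X,Y,W$ are independent given $U$, with densities
$$\pi_\theta:=(1+\theta L)(\pi-2\theta L\pi),\qquad q_\theta:=q+\theta(v_0\cdot\nabla q-Lq),\qquad k_\theta:=(1+\theta L)k .$$
These are positive for small $\theta$ by regularity. They integrate to one because $L$ and $\nabla$ annihilate constants.

Since $\pi v=\pi v_0+\Sigma\nabla\pi$, Eq. (6) shows that the density of $Q_\theta$ also has the expansion (5). Therefore $\chi^2(P_\theta\|Q_\theta)=O(\theta^4)$.

**Part II.** Let $H_0$ be the exact bridge at $\theta=0$. By continuity, $\int H_0a(w)k(w|u)dw=\pi_a(u)$ for every $u$ and every $a\in\mathcal H_X$. By duality, $\|\pi(\cdot|u)\|_{L^2(\nu)}\le B$.

Regularity then shows that $a\mapsto L\pi_a$ is continuous from $L^2(\nu)$ to $C_c^\infty$. Let $D_W$ be the map given by stability of $k$. The operator $H_1a:=D_WL\pi_a$ is bounded, so $H_\theta:=H_0-2\theta H_1$ has norm at most $B$ for small $\theta$. Finally, for $a\in\mathcal H_X$,
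$$\int H_\theta a(w)\,k_\theta(w|u)\,dw=(1+\theta L)(\pi_a-2\theta L\pi_a)(u)=\int a(x)\pi_\theta(x|u)\,d\nu(x).$$
Hence $Q_\theta\in\mathcal N(B,0)$, and the second bound follows. ∎

### C.3. Details of Exam. 4.11

Let $f_j$ be the density of a sum of $j$ standard Laplace variables. Its Fourier transform is $(1+t^2)^{-j}$. We have $p(y|x)=f_3(y-(1+\theta)x)$ and $p(w|x)=f_2(w-x)$. So Eq. (1) is solved by the bounded function
$$h(y,w)=(1-\partial_w^2)^2f_3\big(y-(1+\theta)w\big).$$
At $\theta=0$, the operator $\psi\mapsto\psi*f_1$ is an exact bridge for $Y$ of norm one.

The function $\pi_a=((ap_X)*f_1)/(p_X*f_1)$ is smooth. The score is $\operatorname{sign}(x-u)$ plus a function of $u$. So Asm. 4.7 holds, and $v=x$ is not score-affine. Finally, $g*f_1=0$ implies $g=(1-\partial^2)(g*f_1)=0$, so $\mathcal L_{U|X}$ is complete. Thm. 4.10(a) applies. ∎

## D. Fixed edges

Write $\sigma(x,\cdot)$ for the inverse of $m(x,\cdot)$. Define the open set
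$$\Omega:=\{(x,x',s):\ x,x'\in\mathcal X,\ s\in m(x,\mathcal U)\cap m(x',\mathcal U)\}.$$
For $c\in C_c^\infty(\Omega)$, put
$$c^\sharp(x',u):=\int c\big(x,x',m(x,u)\big)\,p(x,u)\,dx .$$
Then $c^\sharp\in C_c^\infty(\mathcal X\times\mathcal U)$. In this appendix, "distribution" means a Schwartz distribution.

### D.1. The symmetry equation

**Lemma D.1.** *Let $\eta$ be a distribution on $\mathcal X\times\mathcal U$. If $\langle\eta,c^\sharp\rangle=0$ for every antisymmetric $c\in C_c^\infty(\Omega)$, then $\eta=0$ on $G^*$.*

*Proof.* **Part I.** We first show that $\eta$ is smooth in its first variable. Let $\tilde p(x,s):=(p/m_u)(x,\sigma(x,s))$ be the density of $(X,S)$. The map $(x,x',s)\mapsto(x',\sigma(x,s))$ is a submersion, so
$$Z(x,x',s):=\tilde p(x,s)\,\eta\big(x',\sigma(x,s)\big)$$
is a well-defined distribution on $\Omega$. It satisfies $\langle Z,c\rangle=\langle\eta,c^\sharp\rangle$, and is therefore symmetric in $(x,x')$.

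Fix $(x_0,u_0)$ and work near $(x_0,x_0,m(x_0,u_0))\in\Omega$. By its formula, $Z$ is a smooth function of $x$ with values in distributions in $(x',s)$. By symmetry, it is a smooth function of $x'$ with values in distributions in $(x,s)$. Divide by $\tilde p$ and substitute $s=m(x,u)$. Neither operation involves $x'$. Hence $x'\mapsto\eta^{x'}:=\eta(x',\cdot)$ is a smooth curve of distributions near $u_0$.

**Part II.** Define the locally invertible operators $R^xg(s):=\tilde p(x,s)g(\sigma(x,s))$. By Part I,
$$R^x\eta^{x'}=R^{x'}\eta^x\quad\text{for all }x,x'\text{ near }x_0 .\tag{7}$$
Write a dot for $\partial_x$. The chain rule gives $\dot R=RA$, where $A:=\omega\partial_u+r$. With $A_2:=A^2+\dot A$, it follows that $\partial_x^2R=RA_2$ and $\partial_x^3R=R(AA_2+\dot A_2)$.

Differentiate Eq. (7) once, and then three times, in $x'$, and set $x'=x$. This gives
$$\dot\eta=A\eta,\qquad \partial_x^3\eta=(AA_2+\dot A_2)\eta .$$
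On the other hand, differentiating the first identity twice gives $\partial_x^3\eta=(\dot A_2+A_2A)\eta$. Subtracting, we obtain
$$0=(A\dot A-\dot AA)\eta=(K\partial_u+\Lambda)\eta .\tag{8}$$

**Part III.** Both $\partial_x-A$ and $K\partial_u+\Lambda$ annihilate $\eta$, so their commutator does too:
$$\big\{(K_x-\omega K_u+K\omega_u)\partial_u+(\Lambda_x-\omega\Lambda_u+Kr_u)\big\}\eta=0 .$$
Eliminating $\partial_u\eta$ between this and Eq. (8) gives $\Xi\eta=0$. On the interior of $\{K=0\}$, Eq. (8) reads $\Lambda\eta=0$. So $\eta=0$ on $G$.

Finally, $\eta$ solves the transport equation $(\partial_x-\omega\partial_u)\eta=r\eta$. In flow coordinates, it is a nonvanishing smooth function times a distribution in the transversal variable. Its support is thus a union of integral curves, and so misses $G^*$. ∎

### D.2. Proof of Thm. 4.13: Consistency

For a bounded operator $H$, the Riesz theorem gives a jointly measurable function $\eta_H$, with $\sup_u\|\eta_H(\cdot,u)\|_{L^2}<\infty$, such that
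$$\int a(x')\eta_H(x',u)dx'=\mathbb E[Ha(W)|U=u].$$

We also use a standard expansion. Multiplying the Fourier series of $c\in C_c^\infty(\mathcal X^2\times\mathbb R)$ on a box by cutoff functions gives
$$c=\sum_it_i\,a_i\otimes a_i'\otimes g_i .\tag{9}$$
The factors have fixed compact supports, each of their $C^j$ norms grows polynomially in $i$, and $t_i$ decays faster than any power.

**Part I: proof of (a).** Suppose $\Delta_B(P)=0$, and take $H$ satisfying Eq. (3). For $a,a'\in C_c^\infty(\mathcal X)$, put
$$V:=\int\{a(X)a'(x')-a'(X)a(x')\}\,\eta_H(x',U)\,dx' .$$
By Asm. 3.1, Eq. (3) says that $\mathbb E[V\int\psi(y)q(dy|S)]=0$ for all $\psi\in\mathcal H_Y$. Since $S$ has a density and $q$ is injective, $\mathbb E[V|S]=0$.

Antisymmetrizing Eq. (9) now shows that $\eta_H$ satisfies the hypothesis of Lem. D.1. So $\eta_H=0$ almost everywhere on $\mathcal X\times\mathcal U$. Then Eq. (3) with $a'=1$ gives $\mathbb E[a(X)\psi(Y)]=0$ for all $a\in C_c^\infty(\mathcal X)$ and all $\psi$. This is impossible.

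**Part II: proof of (b).** Here $\Omega=\mathcal X^2\times\mathbb R$. Suppose that $\|M_{P,H_j}-M_j\|\to0$ with $M_j\in\mathcal E$, with no bound on $\|H_j\|$.

Testing against $a\otimes1\otimes\psi$ shows that the $(X,Y)$-marginals of $M_j$ converge vaguely, and hence weakly, to $P_{XY}$. By symmetry, the sequence $M_j$ is tight. Along a subsequence it converges weakly to some $M\in\mathcal E$ with marginal $P_{XY}$.

For $c\in C_c^\infty(\Omega)$, let $Dc$ be the result of applying $D$ in the last variable. By Eq. (9), $Dc\in\mathcal F$, so it is bounded and continuous. Moreover,
$$\langle\eta_{H_j},c^\sharp\rangle=M_{P,H_j}(Dc)\longrightarrow\int Dc\,dM .$$
Every test function $g$ on $\mathcal X\times\mathcal U$ has the form $c^\sharp$. Indeed, one can take
$$c(x,x',s)=\frac{a(x)\,g(x',\sigma(x,s))}{p(x,\sigma(x,s))},\qquad a\in C_c^\infty(\mathcal X),\quad \int a=1 .$$
So $\eta_{H_j}$ converges to a distribution $\eta$ with $\langle\eta,c^\sharp\rangle=\int Dc\,dM$. If $c$ is antisymmetric then so is $Dc$, and this integral vanishes. Lem. D.1 gives $\eta=0$.

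Thus $\int a(x)a'(x')Dg(y)\,dM=0$ for all test functions $a,a',g$. Letting $a$ and $a'$ increase to $1_{\mathcal X}$, we get $\mathbb Eg(S)=\mathbb E\,Dg(Y)=0$ for every $g\in C_c^\infty(\mathbb R)$. This is impossible. ∎

### D.3. Details of Exam. 4.14

Rename $g(U)$ as $U$, so that $m=f(x)+u$ and $g_X$ is replaced by $\tilde g:=g_X\circ g^{-1}$. Then $\omega=-f'$ and $K=0$. With $\zeta:=\partial_x\partial_u\log p$, direct substitution gives
$$\Lambda=f''\zeta-f'\zeta_x+f'^2\zeta_u .$$
In both cases below $\Lambda$ is analytic, so it is nonzero almost everywhere unless it vanishes identically.

(a) Here $\zeta=\tilde g'(u)/\operatorname{Var}N_X$. So $\Lambda\equiv0$ means $f''\tilde g'+f'^2\tilde g''\equiv0$. Separating variables, $f''=\beta f'^2$ and $\tilde g''=-\beta\tilde g'$ for a constant $\beta$. If $\beta\ne0$, then $e^{-\beta f}$ is affine and positive on $\mathbb R$, which forces $f$ to be constant. Hence $\beta=0$, and both $f$ and $\tilde g$ are affine.

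(b) Let $\xi$ be the log-density of $N_X$. Then $\Lambda=c\theta(1+c\theta)\,\xi'''(x-cu)$, and $\xi'''\equiv0$ only for a Gaussian.

For logistic noise, $\xi'''$ vanishes only at zero. So for $c=1$ and $\theta\notin\{0,-1\}$, we have $G=\{x\ne u\}$. The integral curves are the lines $u=\theta x+\text{const}$, and all of them meet $G$ when $\theta\ne1$. ∎
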